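# Does joint liability need harsh fines? Exact limits of deterrence in designed two-team contests

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and Bayer (2025) show that sharing a fine between a contestant and her manager reduces cheating in a Tullock contest when the fine is harsh, and can backfire when it is lenient. We determine how far the required fine can be lowered if the organizer also chooses how the prize depends on performance. We keep their two-team model, in which rivals observe each other's cheating and the whole prize is awarded. For an organizer who knows the parameters, we find the exact infimum of the fines that sustain a given honest effort and hold each team's equilibrium cheating probability to a given level below one half. The lower bound covers all contests, and symmetric, smooth, concave contests approach it.

If cheating at most doubles productivity, every positive fine can make honesty the unique equilibrium, with at least the Tullock effort. Joint liability is essential in this class of contests: without it, managers cheat at every fine. We also give sharp bounds for symmetric scale-free contests and for an organizer who is slightly uncertain about effort costs.

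## 1 Introduction

Organizers of contests often cannot punish cheating severely. Tests miss most offences, and sanctions are limited by law or by the offender's wealth. When a coach or a supervisor has a say in the decision to cheat, the same limited fine must deter two people.

Wu and Bayer (2025) study this problem with two teams, each made up of a contestant and a manager. Cheating multiplies the effect of effort by $\delta>1$, and the prize is divided in proportion to performance. They find that joint liability can push the cheating rate below one half only if the expected fine, as a fraction of the prize, exceeds

$$\frac{\delta-1}{2(1+\delta)}.\tag{1}$$

An organizer who cannot raise the fine may still be able to rewrite the prize schedule. Splitting the prize equally would end cheating, but it would also end effort. We therefore ask how small the fine can be when honest contestants must still exert a given effort $e$.

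We answer this question exactly, keeping the rest of the model and assuming that the organizer knows its parameters. If a contestant keeps the fraction $r$ of her team's prize, the infimum of the expected fines that eliminate cheating is

$$\max\left\{0,\;e-\frac{r}{2\delta}\right\}.$$

Our Theorem also gives the corresponding formula when each team may cheat with some probability below one half. Tullock effort is $r/4$. Hence, for $\delta\le2$, any positive fine eliminates cheating with no loss of effort. For every $\delta$, any positive fine brings the cheating rate below one half in all equilibria with no loss of honest effort. The threshold (1) thus falls to zero.

The construction uses the fact that only the contestant pays for effort. In our contests, an honest contestant who faces a cheater works much harder and nearly keeps up. The cheater gains almost no prize money and loses her cost saving in the race. Her manager still gains slightly, and a small fine on him removes this gain.

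The result relies on rivals observing cheating, and on the organizer knowing what an ordinary performance is. We measure the importance of the second assumption in two ways. At Tullock effort, symmetric contests that depend only on the ratio of performances cannot even halve (1). If effort costs are known only up to a small relative error $\gamma$ and $e<r/(2\delta)$, the least fine that supports an honest equilibrium is asymptotically $\gamma e(1-r)/r$, which does not depend on $\delta$.

## 2 Literature Review

Several papers ask how cheating in contests can be deterred cheaply. Berentsen (2002) ties sanctions to rank. Curry and Mongrain (2009) vary prizes and monitoring, and Gilpatric (2011) varies the correlation of audits. Kräkel (2007) identifies the change in effort costs as one determinant of doping. Mohan and Hazari (2016) show that regulation in a Tullock contest can reduce legitimate effort. These papers do not optimize over the contest success function. Letina, Liu and Netzer (2023) do optimize over it, with the aim of eliciting effort.

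Our construction draws on known ideas. An observable investment can be unattractive because it makes a rival aggressive (Fudenberg and Tirole, 1984; for contests, see Dixit, 1987). Matros and Sorokin (2026) stress that a leader's effort lowers the trailing player's marginal return in Tullock contests, and they study a cubic contest in which it can raise that return. Our contests use this effect over a narrow range of performances. They are piecewise linear in own performance, like those of Che and Gale (2000). To obtain uniqueness we use the fact that two-player contests are strategically zero-sum in the sense of Moulin and Vial (1978). Sandomirskiy and Wincelberg (2026, Proposition 4.1) prove a stronger uniqueness result and apply it to contest design.

Our starting point is Wu and Bayer (2025), who bring the liability question of Crocker and Slemrod (2005) into a contest. The model below is theirs, except that the contest is chosen. To our knowledge, the minimal fine over all contests has not been determined before.

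Section 3 contains the model and the Theorem. Section 4 gives an example with the parameters of Wu and Bayer's experiment. Section 5 examines the informational assumptions, and Section 6 concludes.

## 3 Theoretical model

Two teams compete for a prize of one. In stage 1, the contestant and the manager of each team state whether they want to cheat. An independent fair coin for each team selects the statement that becomes its decision $d_i\in\{0,1\}$. In stage 2, the contestants observe $(d_1,d_2)$ and simultaneously choose efforts $e_i\ge0$.

Team $i$'s *performance* is $t_i=\theta(d_i)e_i/r$, where $\theta(0)=1$ and $\theta(1)=\delta>1$. The contestant's fraction of the team's prize is $r\in(0,1)$, and dividing by it only fixes units. A cheating team is caught with probability $p$ and then pays $f$. The contestant bears the share $\eta\in[0,1]$ of the fine.

**Definition 1.** A *contest* is a Borel function $S:\mathbb R_+^2\to[0,1]$. Team 1 receives $S_1=S(t_1,t_2)$ and team 2 receives $S_2=1-S_1$. The contest is *symmetric* if $S(t,t')+S(t',t)=1$. It is *regular* if it is symmetric, smooth, and strictly increasing and strictly concave in its first argument.

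The prize depends on performances alone. Wu and Bayer use $S=t_1/(t_1+t_2)$. The payoffs of the contestant and the manager are

$$\pi_{ci}=r(S_i-k_it_i)-d_i\eta pf,\qquad \pi_{mi}=(1-r)S_i-d_i(1-\eta)pf,$$

where $k_i=1/\theta(d_i)$ is the marginal cost of performance.

An *equilibrium* is subgame perfect and may be mixed, with stage 2 strategies depending on $(d_1,d_2)$. We write $\mu_i$ for the probability that team $i$ cheats and call $\bar p=(\mu_1+\mu_2)/2$ the cheating rate. The *honest effort* is the expected effort per contestant in the subgame in which nobody cheats. It cannot exceed $r/2$.

### 3.1 Optimal efforts

Fines do not affect stage 2, where contestant $i$ maximizes her *contest payoff* $S_i-k_it_i$. She can secure zero by not working. In equilibrium, contest payoffs are therefore nonnegative and expected performances are finite. The first lemma is standard.

**Lemma 1.** *If $(T_1,T_2)$ and $(T_1',T_2')$ are equilibria of an effort subgame, so is $(T_1,T_2')$. A strict pure equilibrium is the only equilibrium of its subgame. In a regular contest, every effort subgame has such an equilibrium.*

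*Proof.* The subgame has the same best replies as the zero-sum game with payoff $S-k_1t_1+k_2t_2$, and saddle points are interchangeable. Thus every equilibrium strategy is a best reply to the opponent's strategy in a strict equilibrium, which gives uniqueness. In a regular contest, performances above $1/k_i$ are strictly dominated. The remaining game is compact, continuous and concave, so it has a pure equilibrium. Strict concavity makes it strict. ∎

Our lower bounds compare different subgames. Fix any contest and an equilibrium for each cost profile under consideration. A *position* $P$ specifies a contestant's own marginal cost $k_P$ and that of her rival. Let $U_P$ be her expected contest payoff and $Y_P$ her rival's expected performance. Both are averaged over the two cases in which contestant 1 or contestant 2 holds the position.

**Lemma 2.** *For any two positions $P$ and $Q$,*

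$$U_P+U_Q\ \ge\ 1-k_PY_Q-k_QY_P.$$

*Proof.* Let $(T_1,T_2)$ be the equilibrium in which contestant 1 holds $P$, and $(T_1',T_2')$ the one in which contestant 2 holds $Q$. In the first, contestant 1 could play $T_1'$. In the second, contestant 2 could play $T_2$. Both deviations lead to the profile $(T_1',T_2)$, so the deviators' expected shares add up to one. Their equilibrium payoffs therefore add up to at least $1-k_P\mathbb ET_1'-k_Q\mathbb ET_2$. Exchange the contestants and average. ∎

Label the four positions of our game $00$, $10$, $01$ and $11$, with the own team's decision first. Using the same averages, let

- $a$ be the performance when nobody cheats, so that honest effort is $ra$;
- $x$ be the performance of a lone cheater, and $y$ that of her honest rival;
- $\frac12+s$ be the share of a lone cheater.

Then $U_{00}=\frac12-a$, $U_{10}=\frac12+s-x/\delta$ and $U_{01}=\frac12-s-y$. Lemma 2, applied to the pairs $(10,10)$, $(01,01)$ and $(10,00)$, gives

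$$U_{10}\ge\frac12-\frac y\delta,\qquad U_{01}\ge\frac12-x,\qquad U_{10}\ge\frac12+a-\frac a\delta-y.\tag{2}$$

The first two inequalities say that $(x-y)/\delta\le s\le x-y$. Since $\delta>1$, it follows that

$$0\le x-y\le\delta s.\tag{3}$$

In particular $s\ge0$, and so $0\le U_{01}\le\frac12-y$.

### 3.2 The contestant's cheating decision

A statement matters only when it is selected. Each team member therefore compares the payoffs from the team cheating and not cheating, given the rival's cheating probability.

**Definition 2.** For $q\in[0,1/2)$ and $e\in(0,r/2]$, let

$$\Phi(q,e)=\max\left\{0,\ \min\left\{(1-q)\Big(e-\frac r{2\delta}\Big),\ \ (1-q)\frac{\delta-1}{\delta}\,e-q\Big(\frac r2-e\Big)\right\}\right\}.$$

**Proposition 1.** *Take any contest and any $\eta$. If an equilibrium has honest effort at least $e$ and $\mu_1,\mu_2\le q<1/2$, then $pf\ge\Phi(q,e)$.*

*Proof.* Let $A_i$ be contestant $i$'s gain in contest payoff from cheating against an honest rival. Let $B_i\ge0$ be her contest payoff when she is honest and the rival cheats. As $\mu_i<1/2$, she chooses honesty with positive probability. Her contest payoff when both teams cheat is nonnegative, and $\eta\le 1$, so

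$$(1-\mu_j)A_i-\mu_jB_i\le pf/r.$$

This remains true with $q$ in place of $\mu_j$. If $A_i\ge0$ the left side weakly falls, and if $A_i<0$ it is negative. Averaging over $i$ and using (2) and $U_{01}\le\frac12-y$, we get

$$\frac{pf}r\ \ge\ (1-q)\left(a+\max\Big\{-\frac y\delta,\ a-\frac a\delta-y\Big\}\right)-q\Big(\frac12-y\Big)=:L(y).$$

Both $a$ and $y$ lie in $[0,1/2]$. The function $L$ has slope $2q-1<0$ on $[0,a]$ and is affine on $[a,1/2]$. Hence $L(y)$ is at least the smaller of

$$L(1/2)=(1-q)\Big(a-\frac1{2\delta}\Big)\quad\text{and}\quad L(a)=(1-q)\frac{\delta-1}\delta a-q\Big(\frac12-a\Big).$$

Both expressions increase in $a$, and $a\ge e/r$. ∎

The bound includes contests that penalize suspiciously good results, since monotonicity was not assumed.

### 3.3 The manager's cheating decision

Before fines, the two managers' gains from cheating against an honest rival average $(1-r)s\ge0$. So no contest can make both strictly prefer honesty unless they bear some liability.

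In a regular contest we can say more. By uniqueness and symmetry, the averages above are each team's actual values. Cheating raises a team's share from $\frac12$ to $\frac12+s$ against an honest rival, and from $\frac12-s$ to $\frac12$ against a cheater. Against a rival who cheats with probability $\mu$, the net gains of the manager and the contestant are therefore

$$(1-r)s-(1-\eta)pf\qquad\text{and}\qquad rG(\mu)-\eta pf,\tag{4}$$

where $G(\mu)=(1-\mu)(U_{10}-U_{00})+\mu(U_{11}-U_{01})$.

**Proposition 2.** *In a regular contest with positive honest effort, $s>0$. Under individual liability ($\eta=1$), both managers therefore cheat and $\bar p\ge1/2$, whatever the fine.*

*Proof.* Suppose $s=0$. Then $x=y$ by (3). If $x=y>0$, the two first-order conditions require the marginal share at $(x,x)$ to equal both $1/\delta$ and $1$. If $x=y=0$, then zero is an honest contestant's best reply to zero, so honest effort is zero. ∎

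### 3.4 Equilibria of escalation contests

We now show that $s$ can be made arbitrarily small while efforts are set almost freely. Performances will be about $a$ when nobody cheats, about $b$ for *both* teams when one cheats, and about $\delta h$ when both cheat.

**Proposition 3.** *Let $0<a<b<h<1/2$. There is a sequence of regular contests along which $s\to0$ and*

$$(U_{00},U_{10},U_{01},U_{11})\ \to\ \Big(\frac12-a,\ \frac12-\frac b\delta,\ \frac12-b,\ \frac12-h\Big).$$

*Proof. Step 1: a concave contest.* Put $z=\delta h$ and choose $D\in(0,1-1/\delta)$ with $h+Db<1/2$. For small $\varepsilon>0$, set

$$\beta=\frac{1-1/\delta-D}{z-b},\qquad \nu=\frac1\delta+\frac D2,\qquad \tau=\frac{D\varepsilon}{8z}.$$

Writing $t^+=\max\{t,0\}$, define

$$u(t)=(b-t)^+,\qquad w(t)=\min\{(t-b)^+,\varepsilon\},\qquad v(t)=\min\{(t-b-\varepsilon)^+,z-b\},$$

$$\begin{aligned}K(t,t')={}&-2\tau(a-t)^+-(1-\tau)u(t)+\nu w(t)+\Big(\frac1\delta-\tau\Big)v(t)\\&+\beta u(t)v(t')+\frac{2\tau}{\varepsilon}\big(v(t)-u(t)\big)w(t').\end{aligned}$$

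Let $S(t,t')=\frac12+K(t,t')-K(t',t)$. This function is symmetric and Lipschitz. Its slopes in $t$ are as follows.

| Own performance $t$ | Slope of $S(\cdot,t')$ |
|---|---|
| $(0,a)$ | $1+\tau+\frac{2\tau}{\varepsilon}w(t')-\beta v(t')$ |
| $(a,b)$ | $1-\tau+\frac{2\tau}{\varepsilon}w(t')-\beta v(t')$ |
| $(b,b+\varepsilon)$ | $\nu+\frac{2\tau}{\varepsilon}\big(u(t')-v(t')\big)$ |
| $(b+\varepsilon,z+\varepsilon)$ | $\frac1\delta-\tau+\frac{2\tau}{\varepsilon}w(t')-\beta u(t')$ |
| $(z+\varepsilon,\infty)$ | $0$ |

The first slope exceeds the second, which is at least $1/\delta+D-\tau$. The third lies in $[1/\delta+D/4,\ 1/\delta+3D/4]$, because $|u-v|\le z$. The fourth lies in $[1/\delta-\tau-\beta b,\ 1/\delta+\tau]$. Also $\beta b<1/\delta$, because $z>\delta b$.

Take $\varepsilon$ so small that $\tau<\min\{D/4,\ 1/\delta-\beta b\}$. The five slopes are then nonnegative and decreasing, so $S$ is nondecreasing and concave in $t$. By symmetry it is nonincreasing in $t'$, and its minimum is $S(0,z+\varepsilon)$. Integrating the slopes at $t'=z+\varepsilon$ shows that, as $\varepsilon\to0$, this minimum tends to

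$$\frac12-\Big(\frac1\delta+D\Big)b-\frac{z-b}\delta=\frac12-Db-h>0.$$

For small $\varepsilon$ we thus have $S\ge0$, and $S\le1$ by symmetry.

*Step 2: its equilibria.* The slopes give the following best replies.

| Rival's performance | Own marginal cost | Best reply | Slope just below | Slope just above |
|---|---|---|---|---|
| $a$ | $1$ | $a$ | $1+\tau$ | $1-\tau$ |
| $b+\varepsilon$ | $1$ | $b$ | $1+\tau$ | $\nu$ |
| $b$ | $1/\delta$ | $b+\varepsilon$ | $\nu$ | $1/\delta-\tau$ |
| $z+\varepsilon$ | $1/\delta$ | $z+\varepsilon$ | $1/\delta+\tau$ | $0$ |

Since $1/\delta+\tau<\nu<1-\tau$, each best reply is unique. It remains so if the marginal cost changes by less than $\tau$. By Lemma 1, the unique equilibria with zero, one and two cheaters are $(a,a)$, $(b+\varepsilon,b)$ and $(z+\varepsilon,z+\varepsilon)$. We have $s=\nu\varepsilon$, and the contest payoffs have the stated limits as $\varepsilon\to0$.

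*Step 3: smoothing.* We use the Poisson operator of Szász (1950). Let $S^n(t,t')=\mathbb E\,S(N/n,N'/n)$, where $N$ and $N'$ are independent Poisson variables with means $nt$ and $nt'$. Then $S^n$ is a smooth symmetric contest. As $S$ is Lipschitz, $S^n\to S$ uniformly on bounded sets.

The first and second derivatives of $S^n$ in $t$ equal $n$ and $n^2$ times the expected first and second forward differences of $j\mapsto S(j/n,N'/n)$ at $j=N$. For every value of $N'$, this sequence is nondecreasing, concave, bounded and nonconstant. So some first difference is positive and some second difference is negative. For $t>0$ every value of $N$ has positive probability. Hence $S^n$ is regular.

Equilibrium performances under $S^n$ lie in $[0,\delta]^2$. By uniform convergence, each of their limit points is an equilibrium under $S$. They therefore converge to the equilibria of Step 2. Let $\varepsilon\to0$, choosing $n$ large enough for each $\varepsilon$. ∎

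### 3.5 The impact of contest design on the required fine

The contests of Proposition 3 exhaust the room left by Proposition 1.

**Theorem.** *Let $\delta>1$, $r\in(0,1)$, $e\in(0,r/2)$ and $q\in[0,1/2)$.*

1. *If $pf<\Phi(q,e)$, no contest and no liability share admit an equilibrium with honest effort at least $e$ and $\mu_1,\mu_2\le q$.*
2. *If $pf>\Phi(q,e)$, some regular contest and some $\eta<1$ admit such an equilibrium. All their equilibria have honest effort at least $e$ and $\bar p\le\max\{q,1/4\}$. If $q=0$, the equilibrium is unique and nobody cheats.*
3. *If $e<r/(2\delta)$ and $pf>0$, part 2 holds with $q=0$ and $\eta=0$. The contest can be chosen so that contestants strictly prefer honesty at every fine and every liability share. In this contest, joint liability never raises the cheating rate above its level under individual liability.*

*Proof.* See Appendix A.

Setting $e=r/4$ gives the comparison with the Tullock contest. The second term in the minimum defining $\Phi$ then vanishes at $q=(\delta-1)/(2\delta-1)<1/2$.

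**Corollary.** *Require honest effort to be at least the Tullock level $r/4$.*

1. *The infimum of the expected fines at which some contest and liability share make honesty the unique equilibrium is $r(\delta-2)^+/(4\delta)$. It is zero exactly when $\delta\le2$.*
2. *For every $\delta>1$ and every $pf>0$, some regular contest and liability share give $\bar p<1/2$ in all equilibria.*

The two terms in $\Phi$ correspond to two designs. In both, contestants dissipate almost all their winnings when both teams cheat.

For $q<1/(1+\delta)$, the first term is the smaller. A would-be cheater expects an honest rival, and the best design makes that rival fight as hard as possible. An honest rival will spend at most $r/2$, and the cheater can match her for $r/(2\delta)$. This is why effort up to $r/(2\delta)$ needs almost no fine.

For $q>1/(1+\delta)$, the second term is the smaller. Cheating rivals are now common. It is better to leave an honest contestant a good payoff against a cheater, which she forfeits by cheating as well.

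## 4 An example with the laboratory parameters

Wu and Bayer's experiment uses a prize of 90, $\delta=2$, $r=2/3$ and $p=1/4$. Honest effort in their model is then 15, and the threshold (1) corresponds to a fine of 60. With $\eta=2/3$, they predict cheating rates of 100%, 75% and 25% at fines of 40, 55 and 65.

Measure performance in the units of the experiment, as effort for an honest contestant and twice the effort for a cheater. Round it down to one of five levels and divide the prize as follows. Entries are the row team's share in 120ths, so its contestant receives half the entry and its manager a quarter.

| Own \ Rival | 0 | 15 | 26 | 30 | 58 |
|---|---|---|---|---|---|
| **0** | 60 | 28 | 6 | 0 | 0 |
| **15** | 92 | 60 | 39 | 31 | 16 |
| **26** | 114 | 81 | 60 | 54 | 27 |
| **30** | 120 | 89 | 66 | 60 | 30 |
| **58** | 120 | 104 | 93 | 90 | 60 |

All other performances are strictly dominated. Before fines, the five levels give the contestant these payoffs.

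| Situation | 0 | 15 | 26 | 30 | 58 |
|---|---|---|---|---|---|
| Honest, rival at 15 | 14 | **15** | 14.5 | 14.5 | −6 |
| Cheating, rival at 26 | 3 | 12 | 17 | **18** | 17.5 |
| Honest, rival at 30 | 0 | 0.5 | **1** | 0 | −13 |
| Cheating, rival at 58 | 0 | 0.5 | 0.5 | 0 | **1** |

By Lemma 1, the unique equilibrium performances with zero, one and two cheaters are $(15,15)$, $(30,26)$ and $(58,58)$. Cheating brings the contestant 3 against an honest rival and nothing against a cheater. It brings the manager 1.5 in either case.

With $\eta=2/3$, their expected fines are $f/6$ and $f/12$. Every fine above 18 therefore makes honesty the unique equilibrium, and effort is still 15. This includes all three fines used in the experiment.

## 5 Is deterrence with small fines robust?

It is essential that rivals observe cheating. Otherwise a contestant could cheat, reproduce her honest performance and save $(1-1/\delta)e$ without provoking a response. No contest could then sustain honesty with a smaller expected fine. We keep observability and ask how much the *organizer* needs to know.

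### 5.1 Scale-free contests

A contest is *scale-free* if $S(\lambda t,\lambda t')=S(t,t')$ for all $\lambda>0$. Such a contest needs no benchmark for performance. Tullock contests with any exponent and the all-pay auction are examples. Among symmetric contests of this kind, the best possible replacement for (1) is positive.

**Proposition 4.** *Let $e\in(0,r/2)$.*

1. *Suppose $pf<\frac{\delta-1}\delta\cdot\frac er$. If a symmetric scale-free contest has an equilibrium with honest effort at least $e$, then for every $\eta$ it has an equilibrium with $\bar p\ge1/2$.*
2. *Suppose $pf>\frac{\delta-1}\delta\cdot\frac er$. Then some symmetric scale-free contest, with $\eta=r$, has equilibria, and all of them have honest effort $e$ and $\bar p<1/2$.*

*Proof.* See Appendix B.

At Tullock effort this threshold is $(\delta-1)/(4\delta)$, which is the fraction $(\delta+1)/(2\delta)>1/2$ of (1). Wu and Bayer's threshold is thus within a factor of two of the best in this class.

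### 5.2 Uncertain effort costs

Now let a unit of effort cost both contestants $\omega\in[1-\gamma,1]$. The four players know $\omega$, while the organizer knows only the interval. Let $F(\gamma)$ be the infimum of the expected fines for which one contest and one $\eta$ admit, for every such $\omega$, an equilibrium with no cheating and effort at least $e$.

**Proposition 5.** *Fix $\delta$, $r$ and $e\in(0,r/(2\delta))$. As $\gamma\to0$,*

$$F(\gamma)=\frac{1-r}{r}\,e\,\gamma+O(\gamma^2).$$

*Moreover, an expected fine of $O(\gamma)$ suffices to make such an equilibrium the unique one for every $\omega\in[1-\gamma,1]$.*

*Proof.* See Appendix C.

Small errors therefore call for small fines. To first order, the required fine is proportional to the organizer's error and independent of the effectiveness of cheating.

## 6 Conclusion

In Wu and Bayer's model, the need for harsh fines depends on how the prize is divided. If the organizer knows the parameters and can choose the contest, the exact requirement is $\Phi(q,e)$. It vanishes for all efforts up to $r/(2\delta)$. In that range the contest deters the contestant and a small fine deters the manager. Among regular contests, the fine on the manager cannot be dropped.

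These are equilibrium results for two teams that observe each other's cheating. Our contests leave contestants close to indifference between very different efforts, and laboratory efforts are noisy. Whether subjects escalate as predicted is an empirical question, which the contest of Section 4 could be used to test.

## Appendix A. Proof of the Theorem

Part 1 is Proposition 1.

For part 2, note that along the sequence of Proposition 3, honest effort tends to $ra$ and $G$ tends to

$$G_0(\mu)=(1-\mu)\Big(a-\frac b\delta\Big)+\mu(b-h).$$

As $(a,b,h)$ tends to $(e/r,\frac12,\frac12)$, the value $rG_0(q)$ tends to the first term in the minimum defining $\Phi$. As $(a,b,h)$ tends to $(e/r,e/r,\frac12)$, it tends to the second. Since $pf>\Phi(q,e)\ge0$, we can choose $e/r<a<b<h<1/2$ and $\eta\in(0,1)$ with $rG_0(q)<\eta pf$. Also $G_0(1)=b-h<0$.

A contest far enough along the sequence therefore has honest effort above $e$ and satisfies

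$$(1-r)s<(1-\eta)pf,\qquad rG(q)<\eta pf,\qquad G(1)<0.$$

By (4), managers never cheat, so $\mu_1,\mu_2\le1/2$. The contestant's net gain $rG(\mu)-\eta pf$ is affine in $\mu$, and hence negative on all of $[q,1]$. If $q=0$, honesty is the unique equilibrium.

Suppose $q>0$. If the net gain at $\mu=0$ is nonpositive, honesty is an equilibrium. Otherwise the net gain vanishes at some $\mu^*\in(0,q)$. It is then an equilibrium for each contestant to choose cheating with probability $2\mu^*$, which gives $\mu_1=\mu_2=\mu^*$.

Now take any equilibrium. If both teams cheat with positive probability, both contestants are willing to cheat, so $\mu_1,\mu_2<q$. Otherwise one team never cheats, and $\bar p\le1/4$.

For part 3, choose $e/r<a<b/\delta$ and $b<h<1/2$. Then $G_0<0$ on $[0,1]$. Far enough along the sequence, $G<0$ on $[0,1]$ and $(1-r)s<pf$. With $\eta=0$, all four players strictly prefer honesty. At any fine and share, contestants still strictly prefer honesty, so $\bar p\le1/2$. Individual liability gives $\bar p=1/2$ by Proposition 2. ∎

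## Appendix B. Proof of Proposition 4

*Part 1.* In the honest subgame, some contestant uses a strategy $T$ with mean $a\ge e/r$. By symmetry and Lemma 1, $(T,T)$ is an equilibrium of that subgame. Because the contest is scale-free, $(\delta T,\delta T)$ is an equilibrium when both teams cheat. Take an equilibrium $(X,Y)$ of the subgame in which only team 1 cheats, and use its mirror image when only team 2 cheats. With these continuations, (4) applies and $U_{11}=U_{00}$.

Put $\sigma(\lambda)=\mathbb ES(\lambda X,Y)=\mathbb ES(X,Y/\lambda)$. Neither $\lambda X$ nor $Y/\lambda$ is a profitable deviation, so

$$\Big(1-\frac1\lambda\Big)y\ \le\ \sigma(\lambda)-\sigma(1)\ \le\ (\lambda-1)\frac x\delta.$$

Divide by $\lambda-1$ and let $\lambda\to1$ from each side. This gives $y=x/\delta$, the equality of efforts familiar from ratio-form contests (Baik, 2004). The last inequality in (2) now yields $s\ge(1-1/\delta)a>pf$. Moreover, $G(1/2)=(U_{10}-U_{01})/2=s$. At $\mu=1/2$, the two net gains in (4) therefore add up to $s-pf>0$.

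If the manager's net gain is nonnegative, let both managers cheat and let the contestants play any equilibrium of the remaining finite game. If it is negative, the contestant's net gain at $\mu=1/2$ is positive. It is then an equilibrium for both contestants and neither manager to cheat. In both cases $\bar p\ge1/2$.

*Part 2.* Let $a=e/r$ and

$$S(t,t')=\frac12+a\,\frac{t-t'}{\max\{t,t'\}},\qquad S(0,0)=\frac12.$$

This is a mixture of an equal split and the serial contest of Alcalde and Dahm (2007). For $t'>0$, the slope in $t$ is $a/t'$ up to $t'$ and $at'/t^2$ beyond it. An honest contestant's best replies to $a$ form the interval $[0,a]$. A cheater's only best reply to $a/\delta$ is $a$. So $(a,a)$ and $(a,a/\delta)$ are equilibria with zero cheaters and one cheater. The subgame with two cheaters is a rescaled copy of the honest one.

Other equilibria give the same expected efforts and shares. By Lemma 1, a lone cheater must play $a$. An honest contestant must use a strategy $Y$ supported on $[0,a]$ to which $a$ is her rival's best reply. The rival's marginal share at $a$ is $\mathbb EY/a$. Hence $\mathbb EY=a$ if the rival is honest, and $\mathbb EY=a/\delta$ if the rival cheats. Since $S(a,\cdot)$ is affine on $[0,a]$, expected shares are determined too.

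It follows that (4) applies, with $s=(1-1/\delta)a<pf$ and $G(1/2)=s$. The first stage is a finite game and has an equilibrium. With $\eta=r$, managers never cheat, and contestants strictly prefer honesty at $\mu=1/2$. So $\mu_1,\mu_2\le1/2$, and they cannot both equal $1/2$. ∎

## Appendix C. Proof of Proposition 5

Write $\kappa=1-\gamma$ and take $\gamma$ small enough that $\kappa>1/\delta$. The marginal costs of performance are now $\omega$ and $\omega/\delta$.

*Lower bound.* Use $a,x,y,s$ for the state $\omega=1$ and primed letters for the state $\omega=\kappa$. The argument for (3) gives

$$0\le x-y\le\delta s,\qquad 0\le x'-y'\le\delta s'/\kappa.$$

Deterring the managers requires $s,s'\le M:=pf/(1-r)$. By Lemma 2, a lone cheater's contest payoff in state $\kappa$ is at least $\frac12-\kappa y'/\delta$. Deterring the contestants in that state therefore requires

$$\delta a'\le y'+\frac{\delta pf}{r\kappa}.\tag{5}$$

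Apply Lemma 2 to position $00$ in state $\kappa$ and position $01$ in state $1$. This gives $-\kappa a'-s-y\ge-\kappa x-a'$. With $x\le y+\delta s$, we obtain $\gamma a'\ge\gamma y-(\delta-1)s$, and so

$$y\le a'+\frac{(\delta-1)M}\gamma.\tag{6}$$

Next apply it to position $10$ in state $1$ and position $01$ in state $\kappa$. This gives

$$\kappa(y'-y)\ \le\ s-s'+\frac{x'-x}\delta\ \le\ s+\Big(\frac1\kappa-1\Big)s'+\frac{y'-y}\delta,$$

and so

$$y'\le y+\frac{M}{\kappa(\kappa-1/\delta)}.\tag{7}$$

Adding (5), (6) and (7) and dividing by $\delta-1$ yields $e/r\le a'\le M\,(1/\gamma+O(1))$. The $O(1)$ term does not depend on the contest. Hence $pf\ge\gamma e(1-r)/r-O(\gamma^2)$.

*Upper bound.* Let $a=e/r$, $b=\delta a<1/2$ and $\varepsilon=\gamma(b-a)/(\kappa-1/\delta)$. Put $u(t)=\min\{(b-t)^+,b-a\}$ and $w(t)=\min\{(t-b)^+,\varepsilon\}$. Define $S(t,t')=\frac12+K(t,t')-K(t',t)$ with

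$$K(t,t')=-(a-t)^+-\kappa u(t)+\frac{w(t)}\delta-\frac\gamma\varepsilon u(t)w(t').$$

The slopes of $S(\cdot,t')$ on $(0,a)$, $(a,b)$ and $(b,b+\varepsilon)$ are

$$1,\qquad \kappa+\frac\gamma\varepsilon w(t')\in[\kappa,1],\qquad \frac1\delta+\frac\gamma\varepsilon u(t')\in[1/\delta,\kappa],$$

and the slope is zero beyond $b+\varepsilon$. So $S$ is nondecreasing and concave in $t$. Its minimum is $\frac12-b-\varepsilon/\delta$, which is positive for small $\gamma$. Thus $S$ is a contest.

The three slopes are $(1,\kappa,\kappa)$ against $a$, $(1,\kappa,1/\delta)$ against $b$, and $(1,1,1/\delta)$ against $b+\varepsilon$. For every $\omega\in[\kappa,1]$, the profiles $(a,a)$, $(b+\varepsilon,b)$ and $(b+\varepsilon,b+\varepsilon)$ are therefore equilibria with zero, one and two cheaters.

A lone cheater's share rises by $s=\varepsilon/\delta=a\gamma+O(\gamma^2)$. The manager gains $(1-r)s$, and the contestant gains

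$$r\Big(s+\omega a-\omega\,\frac{b+\varepsilon}\delta\Big)=r(1-\omega)s\le r\gamma s.$$

An expected fine of $(1-r+r\gamma)s$, of which the contestant bears $r\gamma s$, supports honesty for every $\omega$. This matches the lower bound.

*Uniqueness.* Fix $e/r<a<b/\delta$ and $b<h<1/2$. Take the contest from Step 1 of the proof of Proposition 3 with $\tau=2\gamma$, so that $\varepsilon=16z\gamma/D$. By Step 2, its effort equilibria are unique and the same for all $\omega\in[\kappa,1]$. The contestant's gains in contest payoff against an honest and a cheating rival are

$$\nu\varepsilon+\omega\Big(a-\frac{b+\varepsilon}\delta\Big)\qquad\text{and}\qquad\nu\varepsilon+\omega\Big(b-h-\frac\varepsilon\delta\Big).$$

Both are negative for small $\gamma$. The manager gains $(1-r)\nu\varepsilon<\varepsilon$. With $\eta=0$ and $pf=\varepsilon=O(\gamma)$, all four players strictly prefer honesty. ∎
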